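# THE COST OF GAUSSIAN HERDING TO A SINGLE WEIGHT VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian herding trains a collection of linear models by minimizing a cost averaged over the collection. We ask how much one member can be made to pay. Suppose that the collection lives in $\mathbb R^D$ and that no standard deviation shrinks by more than a factor $e^\lambda$. Members that start at unit distance from the mean then pay at most $\lambda$ on average. We show that the worst-case cost of one such member is $c(\lambda)D+O_\lambda(\log D)$, where

$$c(\lambda)=\frac{2\pi^2}{\lambda}\sum_{k=1,3,5,\dots}\frac1{\sinh^2(k\pi^2/2\lambda)} .$$

For fixed $D$ and large $\lambda$ it is $\lambda D-2(D-1)+o(1)$. These formulas also determine how badly the operator-norm Golden–Thompson inequality fails for many positive semidefinite matrices. As an application we separate two full-matrix herding updates. On noiseless data, one has bounded cumulative squared hinge loss, while the other can accumulate order $D\log(m/D)$ in $m$ rounds.

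## 1. INTRODUCTION

Discriminative phoneme recognizers score candidate transcriptions with a linear model, which can be trained one utterance at a time. Crammer and Lee [1], extending their work on binary prediction [2], train a whole collection of such models. After each error, one affine map moves every weight vector. The map balances the distance that the members travel against their fit to the utterance, with both quantities averaged over the collection.

The guarantee in [1], like those for earlier second-order learners [3, 4], concerns the one vector used for prediction. It says nothing about the other members. Each of them keeps its Mahalanobis distance from the mean forever, so one might expect members at equal distances to pay comparable costs. The log-determinant argument of [3, 4] bounds the average cost by $\lambda$, but it bounds an individual cost only by $\lambda D$. To our knowledge, this gap has not been studied.

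The question turns out to be a comparison between $\|\sum_iH_i\|$ and $\log\|\prod_ie^{H_i}\|$ for positive semidefinite $H_i$. The former is at most the latter for commuting matrices, and also for two matrices [5]. For longer products, Sutter, Berta and Tomamichel [6] prove an inequality that involves $\prod_i e^{(1+\mathrm it)H_i}$ for all real $t$. Lemm and Sutter [7] remove these extra products under gap and alignment assumptions. Herding controls only the product at $t=0$, and it need not satisfy those assumptions. The obstacle is that products of positive matrices can rotate. This was shown by Ballantine [8], and Abdelgalil and Georgiou [9] study it for particles in a Gaussian ensemble.

We solve the extremal problem asymptotically, both in high dimension and for long training. An elementary construction shows that one member's cost can grow linearly with $D$. The exact coefficient needs more work: a maximum principle on an annulus gives the upper bound, and a space of rational functions on the same annulus gives matching training sequences. We then compare the APPROX and MATCH updates of [1]. All results concern the full-matrix updates, before the diagonal is extracted.

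## 2. METHODS

### 2.1. Problem Setting

We number only the rounds on which an update occurs. On round $i$ the predicted transcription has task loss $\ell_i>0$. The vector $\delta_i\in\mathbb R^D$ is the feature vector of the correct transcription minus that of the predicted one. The mean $w_i$ makes the prediction, so $w_i\cdot\delta_i\le0$, and its hinge loss is $\mathcal L_i=\ell_i-w_i\cdot\delta_i$.

Fix $C>0$, start from $w_1=0$ and $\Sigma_1=I$, and write $\chi_i=\delta_i^\top\Sigma_i\delta_i$. The update of [1] is

$$A_i=I-\frac{C\Sigma_i\delta_i\delta_i^\top}{1+C\chi_i},\qquad \Sigma_{i+1}=A_i\Sigma_iA_i^\top,\qquad w_{i+1}=w_i+\frac{\mathcal L_i}{\beta_i}\Sigma_i\delta_i . \tag{1}$$

APPROX uses $\beta_i=\chi_i+1/C$, and MATCH uses $\beta_i=\chi_i+1/(2C+C^2\chi_i)$. In both cases,

$$\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+(2C+C^2\chi_i)\,\delta_i\delta_i^\top . \tag{2}$$

We call $\delta_1,\dots,\delta_m$ a *run*. Every sequence can occur up to signs: offer two candidates, and declare correct the one that was not predicted. The signs do not affect $A_i$.

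### 2.2. Model

Follow one member whose initial offset from the mean is $\xi$. Its offsets satisfy $y_1=\xi$ and $y_{i+1}=A_iy_i$. Its *cost* is its squared movement relative to the mean plus its squared disagreement with the mean's score,

$$J(\xi)=\sum_{i=1}^m\Big[(y_{i+1}-y_i)^\top\Sigma_i^{-1}(y_{i+1}-y_i)+C(\delta_i\cdot y_{i+1})^2\Big]=\sum_{i=1}^m\frac{C(\delta_i\cdot y_i)^2}{1+C\chi_i}. \tag{3}$$

Each summand is the member's contribution to objective (6) of [1]. We weight the two terms so that the stated $A_i$ is the exact minimizer. The quantity we study is

$$J^*(D,\lambda)=\sup\big\{J(\xi):\ \|\xi\|=1,\ \ \Sigma_{m+1}\succeq e^{-2\lambda}I\big\},$$

where the supremum is over runs of any length in $\mathbb R^D$. Matrix norms are operator norms unless marked otherwise.

Let $N_i=(A_{i-1}\cdots A_1)^{-1}$, so that $\Sigma_i^{-1}=N_i^\top N_i$. Define

$$v_i=\sqrt C\,N_i^{-\top}\delta_i,\qquad H_i=\log(I+v_iv_i^\top),\qquad H=\sum_iH_i .$$

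Then $\|v_i\|^2=C\chi_i$, and substitution in (1) and (3) gives

$$N_{i+1}=e^{H_i}N_i,\qquad J(\xi)=\sum_i\xi^\top(I-e^{-H_i})\,\xi\ \le\ \xi^\top H\xi . \tag{4}$$

Conversely, every list of rank-one positive semidefinite matrices $H_i$ comes from a run, namely $\delta_i=N_i^\top v_i/\sqrt C$. Taking determinants shows that

$$\operatorname{tr}H=\tfrac12\log\det\Sigma_{m+1}^{-1}\le\lambda D . \tag{5}$$

In particular, the average of $J$ over the unit sphere is at most $\lambda$.

To *subdivide* a round is to replace $H_i$ by several positive multiples of itself that sum to $H_i$. This preserves the final covariance. It decreases no member's cost, because $1-e^{-x}$ is subadditive on $x\geq 0$.

**Lemma 1** *(a) We have*

$$J^*(D,\lambda)=\sup\Big\{\big\|\textstyle\sum_iH_i\big\|:\ H_i\in\mathbb R^{D\times D},\ H_i\succeq0,\ \|e^{H_m}\cdots e^{H_1}\|\le e^\lambda\Big\}.$$

*(b) For any $R>0$, a run of $m$ rounds has a subdivision with all $\|\delta_i\|<R$ and at most $m+\operatorname{tr}\Sigma_{m+1}^{-1}/(2CR^2)$ rounds.*

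**Proof:** Under finer and finer subdivision, $J(\xi)$ tends to $\xi^\top H\xi$. A general $H_i\succeq0$ is a sum of commuting rank-one matrices. This proves (a).

For (b), the trace of $\Sigma^{-1}$ increases continuously as a growing fraction of $H_i$ is applied. Cut each round whenever this trace has grown by $2CR^2$. By (2), a piece with $\delta\ne0$ increases the trace by more than $2C\|\delta\|^2$, so $\|\delta\|<R$. ∎

### 2.3. Training Sequences

The construction in Fig. 1 charges one member repeatedly, rotating it into an unused direction between charges. A *swap* is a list of rank-one positive semidefinite $2\times2$ matrices whose exponentials multiply to a matrix of the form

$$G=\begin{pmatrix}0&-b\\ b'&g\end{pmatrix}.$$

If $S$ is the sum of the list, then $bb'=e^{\operatorname{tr}S}$. We call $S_{22}$ the *price* of the swap. A *stretch by $a$* is the single matrix $(\log a)\,e_1e_1^\top$.

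> **Input:** a swap, a dimension $D\ge2$, and $a\ge\max\{|b|,|b'|,bb'\}$
>
> **Initialize:** stretch by $a/|b'|$
>
> **For** $j=2,\dots,D$
> 1. Apply the swap in the plane $(e_1,e_j)$.
> 2. Stretch by $a/(bb')$ if $j<D$, and by $a/|b|$ if $j=D$.
>
> **Output:** the list $H_1,\dots,H_m$ of all matrices used

**Fig. 1.** The RELAY construction. For $D=1$ it is a single stretch by $a$.

Let $N=e^{H_m}\cdots e^{H_1}$. Following each basis vector through the list gives

$$Ne_1=\pm ae_2,\qquad Ne_j=-ae_{j+1}+ge_j\quad(1<j<D),\qquad Ne_D=\pm ae_1+ge_D .$$

Thus $N$ is $a$ times a signed permutation, plus a diagonal matrix. The stretches contribute $D\log a-(D-1)\operatorname{tr}S$ to $e_1^\top He_1$, and the swaps contribute $(D-1)S_{11}$. Hence

$$\|N\|\le a+|g|,\qquad e_1^\top He_1=D\log a-(D-1)S_{22}. \tag{6}$$

We use two kinds of swap.

**SHORT:** The two rounds $v=(1,2)$ and $v=(1,-2)$ give

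$$\begin{pmatrix}2&-2\\-2&5\end{pmatrix}\begin{pmatrix}2&2\\2&5\end{pmatrix}=\begin{pmatrix}0&-6\\6&21\end{pmatrix}.$$

**CHEAP:** Let $n\geq3$, $\varepsilon=\pi/(2n)$ and $\varphi_j=j\varepsilon$. Step $j$ turns the direction of angle $\varphi_{j-1}$ into that of angle $\varphi_j$, so $n$ steps form a swap. It does so by expanding the axis of angle $\alpha_j$ by the factor

$$e^{\sigma_j}=\frac{\tan(\alpha_j-\varphi_{j-1})}{\tan(\alpha_j-\varphi_j)} .$$

Take $\alpha_1=2\varepsilon$, $\alpha_n=\pi-2\varepsilon$, and $\alpha_j=\varphi_{j-1}+\varphi_j$ otherwise. The price is $\sum_j\sigma_j\sin^2\alpha_j$. The two end steps contribute $O(\varepsilon^2)$, and the others have $\sigma_j=\int_{\varphi_{j-1}}^{\varphi_j}2\,d\varphi/\sin2\varphi$. By bounded convergence, the price tends to $\int_0^{\pi/2}2\sin2\varphi\,d\varphi=2$.

## 3. ANALYSIS

We first identify the constant. Let $s(\zeta)=(1+\zeta)/(1-\zeta)$, whose real part is the Poisson kernel of the unit disc. On the annulus $e^{-\mu}<|\zeta|<1$, write $\zeta=e^{-x+\mathrm i\theta}$. The harmonic function that equals $\operatorname{Re}s$ on the inner circle and $0$ on the outer circle is

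$$p_\mu(\zeta)=\frac x\mu+2\sum_{k\ge1}e^{-k\mu}\,\frac{\sinh kx}{\sinh k\mu}\,\cos k\theta .$$

Therefore $q_\mu=\operatorname{Re}s-p_\mu$ is the Poisson kernel of the annulus for the boundary point $1$, relative to $d\theta/2\pi$. Since $s(-e^{-x})=\tanh(x/2)$,

$$q_\mu(-e^{-x})=\frac{c(\mu)}{2\mu}\,x+O(x^2),\qquad\text{where}\quad c(\mu)=\mu-2+8\mu\sum_{k\ge1}\frac{(-1)^{k-1}k}{e^{2k\mu}-1}. \tag{7}$$

Periodizing the Poisson kernel of a strip gives a second expression,

$$q_\mu(\zeta)=\frac\pi\mu\sum_{j\in\mathbb Z}\frac{\sin(\pi x/\mu)}{\cosh(\pi(\theta+2\pi j)/\mu)-\cos(\pi x/\mu)} .$$

Indeed, both sides are harmonic, equal $2x/(x^2+\theta^2)+O(1)$ near $\zeta=1$, and vanish on the rest of the boundary. Differentiating at $x=0$, $\theta=\pi$ shows that $c$ is the function in the abstract. In particular, $c>0$.

The next lemma is the upper bound. Recovering a sum of matrices as a boundary derivative of their product is the method of [6], which Garg et al. [10] adapted to another domain. Here the domain is an annulus, and its inner boundary is controlled by a single value of the product.

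**Lemma 2** *If $H_i\succeq0$ and $\|e^{H_m}\cdots e^{H_1}\|\le e^\lambda$, then for every $\mu>\lambda$,*

$$\|H\|\le\frac{c(\mu)}\mu\operatorname{tr}H+\frac{2\Lambda}\mu,\qquad\text{where}\quad\Lambda=\log\frac{\sinh((\mu+\lambda)/2)}{\sinh((\mu-\lambda)/2)} .$$

**Proof:** For $|\zeta|<1$ let $N(\zeta)=e^{s(\zeta)H_m}\cdots e^{s(\zeta)H_1}$. Since $\operatorname{Re}s>0$,

$$\|N(\zeta)^{-1}\|\le1,\qquad \log\|N(\zeta)\|\le\operatorname{tr}H\cdot\operatorname{Re}s(\zeta).$$

Put $\rho=e^{-\lambda}$ and $r=e^{-\mu}$. For a complex unit vector $\xi$, let $\xi'$ be the unit vector along $N(0)^{-1}\xi$. The holomorphic function $\xi'^*N(\zeta)^{-1}\xi$ is bounded by $1$ and has modulus at least $\rho$ at the origin. By the Schwarz–Pick lemma, its modulus on $|\zeta|=r$ is at least $(\rho-r)/(1-\rho r)=e^{-\Lambda}$. As $\xi$ was arbitrary, $\log\|N\|\le\Lambda$ on that circle.

The function $\log\|N\|-\operatorname{tr}H\cdot\operatorname{Re}s$ is subharmonic and nonpositive in the disc. On $|\zeta|=r$ it is at most $\Lambda-\operatorname{tr}H\cdot\operatorname{Re}s$. The maximum principle on the annulus bounds it by $\Lambda x/\mu-\operatorname{tr}H\cdot p_\mu$. That is,

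$$\log\|N(\zeta)\|\le\operatorname{tr}H\cdot q_\mu(\zeta)+\Lambda x/\mu .$$

At $\zeta=-e^{-x}$ we have $N=I+xH/2+O(x^2)$, so the left side is $x\|H\|/2+O(x^2)$. Divide by $x/2$, apply (7), and let $x\to0$. ∎

For the lower bound we encode an entire run in one triangular matrix. The following lemma is a finite-dimensional form of the classical correspondence between triangular contractions and factorizations of their characteristic functions [11]. We include a direct proof.

**Lemma 3** *Let $B$ be a real lower triangular $m\times m$ matrix with positive diagonal, and suppose $e^{-2\lambda}I\preceq B^\top B\preceq I$. Then $\|(I+B)^{-1}\|\le\frac12(1-\log\det B)$. If also $\operatorname{rank}(I-B^\top B)\le D$, then for every $f\ne0$,*

$$J^*(D,\lambda)\ge2\,\frac{\|f\|^2-\|Bf\|^2}{\|f+Bf\|^2}.$$

**Proof:** The matrix $T=(I-B)(I+B)^{-1}$ is lower triangular. Its diagonal entries $\tau_i=(1-B_{ii})/(1+B_{ii})$ satisfy $0\le2\tau_i\le-\log B_{ii}$. Moreover,

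$$T+T^\top=2(I+B)^{-\top}(I-B^\top B)(I+B)^{-1}\succeq0. \tag{8}$$

Hence $\|T\|\le\|T+T^\top\|_F\le2\operatorname{tr}T\le-\log\det B$. The first claim follows from $(I+B)^{-1}=(I+T)/2$.

Under the rank assumption, write $T+T^\top=U^\top U$, where $U$ has columns $u_1,\dots,u_m\in\mathbb R^D$. Then $\|u_i\|^2=2\tau_i$, and $T_{ij}=u_i\cdot u_j$ for $j<i$. Define

$$e^{-H_i}=I-\frac{u_iu_i^\top}{1+\tau_i}.$$

This matrix has eigenvalue $B_{ii}$ along $u_i$, so $H_i\succeq u_iu_i^\top$. Thus $\|H\|\ge\|UU^\top\|=\|T+T^\top\|$. By (8), this is at least the claimed quotient.

It remains to check the constraint in Lemma 1(a). Let $M=e^{-H_m}\cdots e^{-H_1}$. Applying its factors successively to $\xi$ subtracts vectors $z_iu_i$, where

$$(1+\tau_i)z_i=u_i\cdot\xi-\sum_{j<i}T_{ij}z_j .$$

So $M\xi=\xi-Uz$, where $z=Z\xi$ and $Z=(I+T)^{-1}U^\top$. It follows that

$$\|\xi\|^2-\|M\xi\|^2=2z^\top(I+T)z-z^\top(T+T^\top)z=2\|Z\xi\|^2 .$$

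Since $B=(I+T)^{-1}(I-T)$, we have $2ZZ^\top=I-BB^\top\preceq(1-e^{-2\lambda})I$. Therefore $\|M^{-1}\|\le e^\lambda$. Finally, $M^{-\top}=e^{H_m}\cdots e^{H_1}$. ∎

**Lemma 4** *For fixed $\lambda>0$ and $D\to\infty$, we have $J^*(D,\lambda)\ge c(\lambda)D-O_\lambda(\log D)$.*

**Proof:** Implied constants depend only on $\lambda$. Let $d$ be a large integer, and put

$$\rho=e^{-\lambda},\qquad t=\rho^{1/d},\qquad m=d^2 .$$

Write $|f|_r$ for the root mean square of a function $f$ on the circle $|\zeta|=r$.

*Step 1: the matrix.* Let $\mathcal F$ be the real span of $(\zeta-t)^{-j}$ for $1\le j\le m$, with norm

$$\|f\|^2=|f|_1^2+\rho^2|f|_\rho^2 .$$

A related weighted-shift model of the annulus appears in [12]. Define $f_\infty=\lim_{\zeta\to\infty}\zeta f(\zeta)$ and $Bf=\zeta f-f_\infty$. The operator $B-tI$ lowers the order of the pole. Hence $B$ is lower triangular, with all diagonal entries $t$, in a suitably ordered orthonormal basis.

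Expanding $f$ at infinity gives $|Bf|_1^2=|f|_1^2-f_\infty^2$. Expanding it at zero gives $|Bf|_\rho^2=\rho^2|f|_\rho^2+f_\infty^2$. With $\Delta=I-B^\top B$, we obtain

$$\langle\Delta f,f\rangle=(1-\rho^2)\big(f_\infty^2+\rho^2|f|_\rho^2\big). \tag{9}$$

Since $f_\infty^2\le|f|_1^2$, it follows that $\rho^2I\preceq B^\top B\preceq I$.

*Step 2: an auxiliary function.* Let $\Gamma$ be the Green function of the annulus $\rho<|\zeta|<1$ with pole $t$. Seen from $t$, the inner circle has harmonic measure $\log(1/t)/\lambda=1/d$. The harmonic conjugate of $m\Gamma$ therefore has period $2\pi d$ around that circle, and period $-2\pi m$ around $t$.

Hence there is a single-valued meromorphic function $\Psi$ with $|\Psi|=e^{m\Gamma}$ and $\Psi(-1)=1$. It has a pole of order $m$ at $t$ and no zero in the closed annulus. It has modulus $1$ on both circles and winding number $d$ on the inner one. By symmetry, $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$.

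Reflection in the two circles extends $\Psi$ to $\rho^2<|\zeta|<1/\rho$, with $|\Psi|\le1$ outside the open annulus. The function $m\Gamma$ is positive and harmonic on $\rho<|\zeta|<\rho^{1/3}$, and its mean on $|\zeta|=\rho^{1/2}$ is $d\lambda/2$. Harnack's inequality and reflection give

$$\max_{|\zeta|=\rho^{3/2}}|\Psi|\to0\qquad(d\to\infty). \tag{10}$$

The inward normal derivative of $\Gamma$ at $-1$ is the Poisson kernel $q_\lambda(-t)$. So by (7),

$$E:=\Psi'(-1)=m\,q_\lambda(-t)=\tfrac12c(\lambda)\,d+O(1). \tag{11}$$

*Step 3: $\Delta$ nearly has rank $d$.* Let $P$ be the orthogonal projection from $L^2$ of the inner circle onto the Hardy space of $|\zeta|<\rho$. Consider the Toeplitz operator $\mathcal T\psi=P(\Psi\psi)$ on that Hardy space.

By (10) and Cauchy's estimates, for large $d$ the negative-power part of the Laurent series of $\Psi$ has modulus at most $1/2$ on $|\zeta|=\rho$. Hence $|(I-P)(\Psi\psi)|_\rho\le\frac12|\psi|_\rho$, and so $|\mathcal T\psi|_\rho\ge\frac12|\psi|_\rho$.

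A Toeplitz operator with a continuous nonvanishing symbol is Fredholm, and its index is minus the winding number of the symbol [13, Ch. 7]. Since $\mathcal T$ is injective, its range has codimension $d$. The same holds among functions with real coefficients, because $\Psi$ has real coefficients. For $f=\mathcal T\psi$ we have $|f|_\rho^2\le|\mathcal T^*f|_\rho\,|\psi|_\rho$, and therefore

$$|f|_\rho\le2|\mathcal T^*f|_\rho=2|P(f/\Psi)|_\rho .$$

For $f\in\mathcal F$, the function $f/\Psi$ is holomorphic on the closed annulus, and $|f/\Psi|_1=|f|_1$. Given $k\ge0$, impose these conditions on $f$:

- $f_\infty=0$;
- $f$ lies in the range of $\mathcal T$;
- the Laurent coefficients of $f/\Psi$ of orders $0,\dots,k-1$ vanish.

They define a subspace of codimension at most $d+k+1$. On it $|f|_\rho\le2\rho^k|f|_1$, so (9) gives $\langle\Delta f,f\rangle\le4\rho^{2k}\|f\|^2$. By the min-max principle, the $(d+k+2)$-th largest eigenvalue of $\Delta$ is at most $4\rho^{2k}$, for every $k$. Splitting the spectrum, we can write $\Delta=\Delta_0+\Delta_1$ with both parts positive semidefinite and

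$$\operatorname{rank}\Delta_0\le d+\lceil2\lambda^{-1}\log d\rceil+1,\qquad\operatorname{tr}\Delta_1=O(d^{-4}). \tag{12}$$

*Step 4: making the rank exact.* By Cholesky factorization in reversed order, there is a lower triangular $K$ with positive diagonal and $K^\top K=I+B^{-\top}\Delta_1B^{-1}$. Set $B'=KB$. Then $B'$ is lower triangular with positive diagonal, and $B'^\top B'=I-\Delta_0$ lies between $\rho^2I$ and $I$.

Since $K^{-1}$ is a contraction, $K_{ii}\ge1$. Hence

$$\|B'-B\|^2\le\|K-I\|_F^2\le\operatorname{tr}K^\top K-m=O(d^{-4}). \tag{13}$$

*Step 5: the test vector.* Let $h_0=(\Psi-1)/(\zeta+1)$, and let $h\in\mathcal F$ be its principal part at $t$. The difference $h_0-h$ is holomorphic between the circles of radii $\rho^{3/2}$ and $\rho^{-1/2}$.

Apply Cauchy's formula to $h_0-h$ on those two circles. The function $h$ contributes nothing, because it is holomorphic inside the first circle, holomorphic outside the second, and zero at infinity. Also $h_0=O(1)$ on both circles. So $h-h_0=O(1)$ uniformly on $\rho\le|\zeta|\le1$. In particular,

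$$h(-1)=E+O(1),\qquad|h|_\rho=O(1).$$

On the unit circle, $|\Psi-1|^2=2\operatorname{Re}(1-\Psi)$ and $|1+\zeta|^2=(1+\zeta)^2/\zeta$. Thus

$$|h_0|_1^2=2\operatorname{Re}\ \mathrm{p.v.}\,\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{1-\Psi(\zeta)}{(1+\zeta)^2}\,d\zeta=E+O(1).$$

For the last equality, move the contour to $|\zeta|=\rho^{-1/2}$, where the integrand is $O(1)$, and subtract half of the residue at $-1$. That residue is $-E$.

The $L^1$ norm of $h_0$ on the unit circle is $O(\log d)$. This follows from Cauchy–Schwarz where $|1+\zeta|\le1/d$, and from $|h_0|\le2/|1+\zeta|$ elsewhere. Since $h-h_0=O(1)$, we conclude that

$$\|h\|^2=E+O(\log d).$$

Now put $f=(I+B)^{-1}h$. As $\det B=\rho^d$, Lemma 3 gives $\|f\|=O(d^{3/2})$. The identity $(1+\zeta)f-f_\infty=h$ gives $f_\infty=-h(-1)$ and $f=(h+f_\infty)/(1+\zeta)$. Hence $|f|_\rho=E/\sqrt{1-\rho^2}+O(1)$, and (9) yields $\langle\Delta f,f\rangle=E^2+O(d)$. By (12) and (13),

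$$\|f\|^2-\|B'f\|^2=E^2+O(d),\qquad\|f+B'f\|^2=E+O(\log d).$$

Finally, take $d=D-\lceil2\lambda^{-1}\log D\rceil-1$, so that $\operatorname{rank}\Delta_0\le D$. Lemma 3 applied to $B'$ gives $J^*(D,\lambda)\ge2E-O(\log d)$, and (11) completes the proof. ∎

The main result follows by combining these bounds with RELAY.

**Theorem 5** *(a) For fixed $\lambda>0$ and $D\to\infty$,*

$$J^*(D,\lambda)=c(\lambda)D+O_\lambda(\log D).$$

*(b) For fixed $D$ and $\lambda\to\infty$,*

$$J^*(D,\lambda)=\lambda D-2(D-1)+o(1).$$

*(c) Suppose $CR^2\le1$. Over unit vectors $\xi$ and runs of at most $m$ rounds with $\|\delta_i\|\le R$,*

$$\frac D2\log\frac{CR^2m}{7100\,D}\ \le\ \sup J(\xi)\ \le\ \frac D2\log\Big(1+\frac{3CR^2m}D\Big).$$

**Proof:** (a) The lower bound is Lemma 4. For the upper bound use Lemma 1(a), (5), and Lemma 2 with $\mu=\lambda+1/D$. Here $c(\mu)/\mu=c(\lambda)/\lambda+O(1/D)$ and $\Lambda=\log D+O(1)$.

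(b) For the upper bound take $\mu=\lambda+1$. Then $\lambda c(\mu)/\mu=\lambda-2+o(1)$ and $2\Lambda/\mu\to2$. For the lower bound, fix a CHEAP swap of price at most $2+\eta$ and apply (6) with $a=e^\lambda-|g|$. Let $\lambda\to\infty$ and then $\eta\to0$.

(c) By (2), $\operatorname{tr}\Sigma_{m+1}^{-1}\le D+3CR^2m$. The upper bound follows from (4), the identity in (5), and the arithmetic–geometric mean inequality.

For the lower bound let $a^2=CR^2m/(2D)$. We may assume $a>36$, since otherwise the bound is negative. Run RELAY with the SHORT swap, and divide each stretch into $\lceil a\rceil$ equal parts. Each of the $D$ stretch factors lies between $a/36$ and $a$. Since $1-e^{-x}\ge x-x^2/2$ and $(\log a)^2\le a$,

$$J(e_1)\ge D\big(\log(a/36)-\tfrac12\big). \tag{14}$$

Subdivide further by Lemma 1(b). The number of rounds is at most

$$D(a+3)+\frac{D(a+21)^2}{2CR^2}\le\frac{2Da^2}{CR^2}=m .$$

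The claim follows from (14) and $2\cdot36^2e<7100$. ∎

By (5), the costs of $D$ members with orthonormal offsets add up to at most $\lambda D$. Part (b) says that, after long training, one of them can pay all of this except for two units per additional dimension. Part (a) says that in high dimension the largest possible share is $c(\lambda)/\lambda$. By Lemma 1(a), both parts are also statements about arbitrary real positive semidefinite matrices.

## 4. COMPARATIVE EVALUATION

We compare the worst member with the average member, and then APPROX with MATCH. Both comparisons are analytical.

**Setting:** For the first comparison we evaluate (7). For the second we take $C=1$ and $\|\delta_i\|\le1$. We call the data *noiseless* if some vector $u$ satisfies $u\cdot\delta_i=\ell_i$ on every update.

**Results:** Table 1 shows how the worst member's share grows with the amount of training. For small $\lambda$ we have $c(\lambda)\sim(8\pi^2/\lambda)e^{-\pi^2/\lambda}$, so the coefficient of $D$ is exponentially smaller than in the log-determinant bound. It is still positive, so no dimension-free bound holds for any $\lambda>0$.

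| $\lambda$ | Average member, at most | Log-determinant bound | Worst member, leading term | Share |
|---|---|---|---|---|
| 1 | 1 | $D$ | $0.004\,D$ | 0.4% |
| 2 | 2 | $2D$ | $0.288\,D$ | 14.4% |
| 3 | 3 | $3D$ | $1.059\,D$ | 35.3% |
| 5 | 5 | $5D$ | $3.002\,D$ | 60.0% |
| 10 | 10 | $10D$ | $8.000\,D$ | 80.0% |

**Table 1.** Cost to a member at unit offset, for large $D$.

The worst member also matters for prediction. On noiseless data the target $u$ is itself a member of the APPROX collection, and its disagreement with the mean is the hinge loss.

**Corollary 6** *On noiseless data with at most $m$ updates, MATCH satisfies $\sum_i\mathcal L_i^2\le\frac43\|u\|^2$, and APPROX satisfies $\sum_i\mathcal L_i^2\le\|u\|^2D\log(1+3m/D)$. For every $D\ge2$ and $m\geq1$ there are such data, with $u\neq0$, on which APPROX has*

$$\sum_i\mathcal L_i^2\ge\frac{\|u\|^2}{20}\,(D-1)\log\frac m{22000\,(D-1)} .$$

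**Proof:** Let $y_i=u-w_i$, so that $\mathcal L_i=\delta_i\cdot y_i$. For MATCH, (1) and (2) give $\Sigma_{i+1}^{-1}y_{i+1}=\Sigma_i^{-1}y_i$. This yields the usual recursive least squares identity

$$y_{i+1}^\top\Sigma_{i+1}^{-1}y_{i+1}=y_i^\top\Sigma_i^{-1}y_i-\mathcal L_i^2/\beta_i .$$

Sum over $i$ and use $\beta_i\le4/3$. For APPROX, $y_{i+1}=A_iy_i$, so $J(u)\le\sum_i\mathcal L_i^2\le2J(u)$. Theorem 5(c) gives the upper bound.

For the lower bound, let $D'=D-1$ and use the basis $e_0,e_1,\dots,e_{D'}$. Set $a^2=m/(6D')$; as before, we may assume $a>36$. Take $u=3e_0+e_1$ and $\delta_1=(e_0-e_1)/\sqrt2$. Then $\ell_1=\sqrt2$ and $N_2u=4e_0$.

Continue with the matrices $H_i$ of the run in (14), acting on $e_1,\dots,e_{D'}$. Subdivide these later rounds as in Lemma 1(b), with $R=1$. Since $\|N_2\|=2$, the total number of rounds is at most

$$3+D'(a+3)+2D'(a+21)^2\le6D'a^2=m.$$

For $i\ge2$, each $v_i$ is orthogonal to $e_0$ and has a nonzero $e_1$ component. Choose its sign so that this component is positive. Then $N_iu=4e_0$ throughout, and

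$$u\cdot\delta_i=v_i\cdot N_iu=0,\qquad y_i\cdot\delta_i=v_i\cdot u=v_i\cdot e_1>0 .$$

So $w_i=u-y_i$ satisfies $w_i\cdot\delta_i<0$, and (14) gives $J(u)\ge D'(\log(a/36)-\frac12)$.

Finally, replace $\delta_i$ by $\delta_i+\varepsilon u$ for $i\ge2$, and set $\ell_i=10\varepsilon$. For small $\varepsilon>0$, continuity preserves both $\|\delta_i\|<1$ and $w_i\cdot\delta_i<0$. Every round is then a valid update on noiseless two-candidate data. The claim follows from $\|u\|^2=10$ and $6\cdot36^2e<22000$. ∎

The two updates share their covariance formula, yet only MATCH has a noiseless hinge-loss bound that is independent of $D$ and $m$. When $D$ is a suitable constant fraction of $m$, the cumulative squared hinge loss of APPROX can grow linearly in $m$. The separation does not extend to the task losses $\ell_i$, which are small in our example, and we make no claim about the diagonal versions tested in [1]. The true order of the error term in Theorem 5(a) remains open.
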